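# Identification of planar reaction–diffusion systems from one species of one steady pattern: saturated networks and two cubic families

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask whether a single steady pattern determines the equations that produced it. Three classes of planar polynomial systems are treated. One consists of networks of any size in which the highest-degree term of each equation is a power of its own species. The others are cubic two-species families, containing the Swift–Hohenberg equation and, off one hypersurface of parameters, the Gray–Scott model. Suppose that no species of a steady solution is differentially algebraic and, for networks, that none is an affine function of another. We prove that the solution then satisfies no polynomial differential equation beyond the consequences of the system. The first hypothesis holds for every no-flux pattern with nonconstant species, provided the boundary contains an analytic arc satisfying no algebraic differential equation. Both hold for almost every square or hexagonal pattern on the primary branches of three specified families. For these solutions one species, if influenced by all the others, determines the least possible number of species and the steady equations, up to an affine change of the hidden species. An arbitrarily small patch suffices, and every polynomial reaction–diffusion system is admitted as a competitor.

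**Keywords** Parameter identification · Pattern formation · Hidden species · Differential algebra

**Mathematics Subject Classification** 35R30 · 35B36 · 12H05

## 1 Introduction

An animal coat or a micrograph of a material usually offers one frozen picture of one quantity. There are no time derivatives, the other species are invisible, and even their number is unknown. Very different kinetics can produce similar pictures (Woolley et al. 2021), so it is unclear whether such data can determine a mechanism at all.

Numerical work has nevertheless been successful, whether it fits solutions (Garvie et al. 2010; Zhao et al. 2020) or regresses on a library of terms (Rudy et al. 2017; Schaeffer 2017). Glasner (2021) interpolated between these approaches and estimated parameters from a single noisy steady state. His formulation assumes that each equilibrium belongs to only one parameter value. We prove a much stronger form of this assumption, in which neither the library nor the number of species is given.

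Existing theory for steady data is more restricted. Li et al. (2025) obtain local identifiability for Fourier truncations of two one-dimensional chemotaxis models. Loman et al. (2026) identify an interaction kernel from a steady profile. Luo et al. (2025) give feasibility results and a reconstruction method for patterns with a hidden component. We know of no earlier theorem that recovers an unknown number of hidden species from a steady pattern.

The general theories rely on rich data. Boullé et al. (2026) use a random forcing, and list partial observation as open. Algebraic identifiability (Hong et al. 2020; Byrne et al. 2024) concerns solutions that satisfy no accidental differential relation, and particular solutions must be checked by Wronskian tests. A steady pattern has no forcing or initial condition to randomize, and accidental relations do occur. For example, all doubly periodic solutions of the sinh-Gordon equation have them (Pinkall and Sterling 1989).

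Our main result shows, for three classes of systems, that an accidental relation can arise in only two ways. Either some species satisfies algebraic ordinary differential equations in both coordinate directions, or two species are affine copies of each other. We then exclude the first possibility for large families of actual patterns. There are analogous independence theorems for generic ordinary differential equations (Nagloo and Pillay 2011; Jaoui 2019), but our main result needs no genericity of the coefficients. Its proof borrows the commutators and the Laplace cascade used in the study of Darboux integrability (Zhiber and Sokolov 2001). For periodic patterns we combine the coefficient recursion of Hurwitz (1889) with resonances, in the spirit of Poincaré's nonintegrability argument.

Section 2 states the results. Section 3 develops the local algebra, treats networks, and proves identification. Section 4 shows that patterns are not differentially algebraic. The two cubic families are treated in Sects. 5 and 6, and standard algebraic facts are listed in the appendix.

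## 2 Formulation of the identification problem

Steady states of $\partial_tu_i=D_i\Delta u_i+f_i(U)$ in the plane solve

$$\Delta U+F(U)=0,\qquad U=(u_1,\dots,u_n),\tag{1}$$

where $F_i=f_i/D_i$. Only these ratios can be recovered from steady data. We take $F$ to be a real polynomial map. Solutions are real and classical, hence analytic, and are defined on connected open sets. When $n=2$ we write $U=(u,v)$. Three classes are considered.

**(I)** *Saturated networks of degree $r\ge2$.* Here $F_i=a_iu_i^r+g_i(U)$, where $a_i\neq0$ and $g_i$ is any polynomial of total degree less than $r$.

**(II)** $n=2$ and, after a translation of $u$, $F=F_0+JU+b\,u^3$. Here $J_{12}\ne0$ and the vectors $b,Jb$ are linearly independent.

**(III)** $n=2$ and $F=F_0+JU+b\,uv^2$. Here $b_1b_2\neq0$ and $b,Jb$ are linearly independent.

Class (I) contains every bimolecular network with cubic self-limitation. Class (II) contains the Swift–Hohenberg and FitzHugh–Nagumo equations. Class (III) contains the Brusselator and Schnakenberg models, and the Gray–Scott model off one hypersurface.

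### 2.1 Free solutions and functions of finite type

Put $X=\partial_x-i\partial_y$ and $Y=-\partial_x-i\partial_y$, so that (1) reads $XYU=F(U)$. Modulo this equation, every derivative of $U$ is a polynomial in

$$X^ju_i\quad(j\ge0),\qquad Y^ju_i\quad(j\ge1).\tag{2}$$

Call $U$ *free* if the functions (2) are algebraically independent over $\mathbb C$. Every polynomial differential equation with constant coefficients satisfied by a free solution lies in the differential ideal generated by (1). In particular, regression on such a solution finds no false identity, however large the polynomial library.

At the other extreme, a function has *finite type*, or is differentially algebraic, if it and its derivatives generate a field of finite transcendence degree over $\mathbb C$. Otherwise it has *infinite type*. One-dimensional and radial solutions have finite type.

**Theorem 1** *Let $U$ solve a system of class (I), (II) or (III), and suppose that every species has infinite type. In class (I), suppose also that no species is an affine function of another single species. Then $U$ is free.*

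Some restriction on $F$ is necessary. If $\Delta u+u^2=0$, then $(u,u_x)$ solves a quadratic system and is never free.

### 2.2 Which patterns are free

Call an analytic arc $y=\varphi(x)$ *transcendental* if $\varphi$ satisfies no algebraic differential equation. An arc of the graph of the gamma function qualifies (Hölder 1887). So does any $\varphi$ whose Taylor coefficients are algebraically independent over $\mathbb Q$.

**Theorem 2** *Let $F$ be any polynomial map. Let $U$ solve (1) in a domain bounded, along some part of its boundary, by a transcendental arc. Suppose that $U$ is $C^2$ up to this arc and that $\partial_\nu U=0$ on it. Then every nonconstant species has infinite type.*

No stability, nondegeneracy or closeness to onset is assumed.

For periodic patterns, let $\mathbf k_1,\mathbf k_2$ be unit vectors at angle $\pi/2$ or $\pi/3$, and set $q(m,l)=|m\mathbf k_1+l\mathbf k_2|^2$. Consider Fourier series on $\mathbb Z\mathbf k_1+\mathbb Z\mathbf k_2$ that are invariant under rotation by that angle.

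Let $F_\mu$ be an analytic family at onset. This means that $F_\mu(0)=0$, that $J_\mu=F_\mu'(0)$ has the simple eigenvalue $1$ with eigenvector $e_\mu$, and that no other eigenvalue lies in $q(\mathbb Z^2)$. We assume there is a second simple real eigenvalue $\lambda$, which in a Turing system marks the other end of the unstable band. Bifurcation from a simple eigenvalue (Crandall and Rabinowitz 1971) gives solutions of $\Delta U+\sigma F_\mu(U)=0$, analytic in $(\epsilon,\mu)$, with

$$U=\epsilon\,e_\mu\sum_{|\mathbf k|=1}e^{i\mathbf k\cdot \mathbf x}+O(\epsilon^2),\qquad\sigma=1+O(\epsilon).\tag{3}$$

The factor $\sigma$ is a change of length scale. A *primary branch* of squares or hexagons is a family of coefficients and solutions, analytically parametrized by a connected manifold, which agrees with (3) on an open subset. It may extend past folds and far from onset.

**Theorem 3** *Consider the Swift–Hohenberg family, the Gray–Scott family about a state with $v\ne0$, or the full class (I) with fixed $n\geq2$ and $r\ge3$. Let all coefficients vary, subject to the normalization above. Then almost every pattern on a primary branch of squares or hexagons is free.*

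Coordinates $\mu$ for the three families are given in Sects. 4.2, 5.2 and 6.2.

### 2.3 Identification from one species

Draw an arrow $j\to i$ when $F_i$ depends on $u_j$, and say that $u_j$ *influences* $u_i$ if a directed path leads from $j$ to $i$. In classes (II) and (III) each species influences the other, and either may play the role of $u_1$ below.

**Theorem 4** *Let $U$ be a free solution of a system of class (I), (II) or (III) in which every other species influences $u_1$. Let $V=(v_1,\dots,v_{n'})$ solve $\Delta V+G(V)=0$ for any real polynomial map $G$. Suppose that $v_1=u_1$ on some disc. Then on that disc:*

*(a) $n'\ge n$.*

*(b) If $n'=n$, then $U=AV+c$ for an invertible real matrix $A$ and a real vector $c$, and $F(Aw+c)=AG(w)$ for all $w\in\mathbb R^n$.*

*(c) If $F$ and $G$ are both of class (I) with the same degree, then for any $n'$ each $u_i$ is an affine function of a single $v_l$.*

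Among saturated networks of the same degree and size, only the names, units and origins of the hidden species remain undetermined. Identification can fail for finite type. For example, $u=\operatorname{sech}^2x$ satisfies $u''=4u-6u^2$ and $u''''=16u-120u^2+120u^3$, so it solves a one-parameter family of Swift–Hohenberg equations.

Theorem 4 gives an error bound for the minimum distance formulation in Glasner (2021). Work on a torus, or on a smooth bounded domain with no-flux conditions. Let $P$ be a compact semialgebraic set of coefficient vectors of $n$-species polynomial systems. Let $\mathcal M_0$ be the set of pairs $(\mu,V)$ where $\mu\in P$ and $V$ is an equilibrium obeying a fixed bound on $\|V\|_\infty$.

**Corollary 1** *Let $(F,U)\in\mathcal M_0$ satisfy the hypotheses of Theorem 4, and let $\omega$ be a disc in the domain. Let $P_F\subset P$ consist of the systems obtained from $F$ by invertible affine changes of species fixing $u_1$. There are $c,\vartheta>0$ such that, for all data $u_T\in L^2(\omega)$, every minimizer of $\|v_1-u_T\|_{L^2(\omega)}$ over $\mathcal M_0$ satisfies*

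$$\operatorname{dist}(\mu,P_F)\le c\,\|u_T-u_1\|_{L^2(\omega)}^{\vartheta}.$$

## 3 Local analysis

### 3.1 The algebraic setting

Let $\mathbb M\supset\mathbb C$ be an algebraically closed field with commuting derivations $X,Y$ and an element $z$ with $Xz=1$, $Yz=0$. All derivations are $\mathbb C$-linear. The main example is the algebraic closure of the fraction field of complex-valued real-analytic functions on a disc, with $z=(x+iy)/2$. Put $C=\ker X$. This field is algebraically closed and $Y$-stable. In the example it contains the antiholomorphic functions.

Call $g$ *$X$-algebraic* if $g,Xg,X^2g,\dots$ generate a field of finite transcendence degree over $\mathbb C$, and likewise for $Y$. Finite type is equivalent to being both $X$- and $Y$-algebraic. Indeed, differentiating the two relations shows that every $X^iY^jg$ is algebraic over those with $i,j$ bounded.

Throughout this section $U\in\mathbb M^n$ solves $XYU=F(U)$, complex coefficients are allowed, and we assume:

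**(H)** Each species either has finite type, or is neither $X$- nor $Y$-algebraic.

Real solutions satisfy (H), because conjugation exchanges $X$ and $-Y$.

**Lemma 1** *Let $k$ be a subfield with $Xk\subset k(g_1,\dots,g_n)$. Suppose that the elements $X^jg_i$ with $j\le N$ have transcendence degree at least $nN-O(1)$ over $k$. Then all the $X^jg_i$ are algebraically independent over $k$.*

*Proof* Order them by $j$ and then by $i$. If $X^jg_i$ is algebraic over $k$ and its predecessors, differentiation shows the same for $X^{j+1}g_i$, and so on. The transcendence degree is then at most $(n-1)N+O(1)$. ∎

This gives a criterion for freeness:

$$U\text{ is free if }\{X^jU\}_{j\le N}\text{ and }\{Y^jU\}_{j\le N}\text{ each have transcendence degree}\ge nN-O(1).\tag{4}$$

To see it, first apply the lemma with $Y$ in place of $X$ and $k=\mathbb C$. Then apply it with $g=XU$ and $k=\mathbb C(U,\dots,Y^MU)$, for each $M$. By conjugation, Theorem 1 therefore reduces to independence of the $X^ju_i$.

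Let $\mathcal E$ be generated over $\mathbb C$ by $z$, the species of finite type, and all their derivatives. It has finite transcendence degree. Define

$$B=C\mathcal E,\qquad L_1=B(XU,X^2U,\dots),\qquad L_0=L_1(U).$$

The equation gives $YL_1\subset L_0$. Set

$$E=\{c\in C^n:\ \alpha\cdot c=0\text{ whenever }\alpha\in C^n\text{ and }\alpha\cdot U\in L_1\}.$$

By Ostrowski's theorem (A2), $L_0$ is generated over $L_1$ by $\dim E$ algebraically independent $C$-linear forms in $U$. Thus $E$ consists of the constants that can be added to $U$ without breaking any relation among its $X$-derivatives.

The plan is first to exclude $E=0$. The nonlinearity then converts constant shifts into polynomial shifts of unbounded degree, and no relation survives all of these.

### 3.2 The case of no constant shifts

A derivation of $L_0$ or of $L_1$ is *admissible* if it commutes with $X$ and kills $z$. These derivations preserve $C$, and they are closed under commutators and $C$-linear combinations.

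**Lemma 2** *Suppose that $E=0$ and that some species has infinite type. Then $L=L_0=L_1$ is $Y$-stable, and there are a subfield $C_1\subset C$ and a nonzero $\psi\in C^n$ with the following properties. Each $\psi_i$ is zero or transcendental over $C_1$, and it is zero if $u_i$ has finite type. For every $C_1$-linear map $\Lambda:C_1[\psi]\to C_1$, there is an admissible derivation $\eta$ of $L$ with*

$$X\eta U=\sum_{\alpha\in\mathbb N^n}\frac{\Lambda(\psi^\alpha)}{\alpha!}\,\partial^\alpha F(U-\psi).\tag{5}$$

*Proof* Let $k_1=\mathcal E(XU,X^2U,\dots)$. Let $C_1$ be the algebraic closure of $k_1\cap C$, and put $k=C_1k_1$. By (A1), $L$ is the fraction field of $k\otimes_{C_1}C$.

Since $Xu_i\in k$, the denominators of $u_i$ form a nonzero $X$-stable ideal of this ring. Hence $u_i\in k\otimes C$. Expand $u_i$ in a $C_1$-basis of $C$ containing $1$. Applying $X$ shows that all coefficients except that of $1$ are constant. Therefore $u_i-\psi_i\in k$ for some $\psi_i\in C$. Choose $\psi_i=0$ if $u_i\in k$. Otherwise $\psi_i\notin C_1$, so it is transcendental over $C_1$.

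If $\psi=0$, then $U$ is algebraic over $\mathcal E(XU,\dots,X^MU)$ for some $M$. The algebraic closure of $\mathcal E(U,\dots,X^MU)$ is then $Y$-stable and has finite transcendence degree. Every species would be $Y$-algebraic, contrary to (H).

The derivation $Y$ maps $k$ into $k[U]=k\otimes_{C_1}C_1[\psi]$. Extend $\Lambda$ to this ring $k$-linearly. The extension commutes with $X$, so $\eta=\Lambda\circ Y$ is a derivation of $k$ that commutes with $X$ and kills $z$. Extend $\eta|_{C_1}$ to $C$, and thereby $\eta$ to $L$. Then $X\eta U=\eta XU=\Lambda(F(U))$, which is (5). ∎

For $L=L_0$ or $L_1$, let $\Omega$ be the module of Kähler differentials of $L$ over $C$, modulo its $L[X]$-torsion. By (A3) and (A4), it is a free $L[X]$-module of finite rank on which admissible derivations act. Moreover, $dg=0$ in $\Omega$ exactly when $g$ is $X$-algebraic.

Fix a basis, and define the *degree* of an element as the largest order of its coordinates. Multiplication by $X$ raises the degree by one. Elements of bounded degree form a finite-dimensional $L$-space.

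**Lemma 3** *Let $\xi$ be an admissible derivation of $L$, and let $g\in L$. Then $dg=0$ in each of the following cases:*

*(a) $X^m\xi\,dg=h\,dg$, where $m\ge1$ and $0\ne h\in C[z]$;*

*(b) $X\xi g=g^2+a$, where $a\in\mathbb C$.*

*Proof* Suppose that $dg\neq0$.

(a) Over the skew field $L(X)$ we have $\xi^jdg=P_j\,dg$, where

$$P_0=1,\qquad P_{j+1}=\xi(P_j)+P_jX^{-m}h.$$

The $P_j$ lie in $C[z][X,X^{-1}]$ and have order at most zero. So the $\xi^jdg$ have bounded degree, and there is a nontrivial relation $\sum c_jP_j=0$ over $L$. Since the $P_j$ have coefficients in $C[z]$, we may take $c_j\in C[z]$.

Grade this ring by giving $z$ weight $1$ and $X$ weight $-1$. The derivation $\xi$ does not raise weights. If $h_0z^s$ is the leading term of $h$, the top-weight part of $P_j$ is $(h_0X^{-m}z^s)^j$, which has order $-mj$. These orders are distinct, so the top-weight part of $\sum c_jP_j$ cannot vanish. This is a contradiction.

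(b) Put $g_j=\xi^jg$. Then $Xg_1=g^2+a$, and for $j\geq 1$,

$$Xg_{j+1}=2g\,g_j+\text{a polynomial in }g_1,\dots,g_{j-1}.$$

By induction, $\deg dg_j<\deg dg$ for all $j\ge1$. Hence $C(g_1,g_2,\dots)$ has finite transcendence degree over $C$, and $g$ is transcendental over it. In particular, the ideal of relations among the $g_j$ is a nonzero proper ideal of $C[t_1,t_2,\dots]$.

Apply $X$ to a relation and collect the coefficients of $g^2$ and $g$. This shows that the ideal is stable under $\partial/\partial t_1$ and $\sum_jt_j\,\partial/\partial t_{j+1}$. Their iterated commutators include every $\partial/\partial t_j$. No nonzero proper ideal is stable under all of these. ∎

### 3.3 Polynomial shifts

For each polynomial relation $Q(XU,X^2U,\dots)=0$ over $B$, form the row of differential operators

$$\ell_Q=\sum_{j\ge1}\frac{\partial Q}{\partial(X^jU)}\,X^{j-1}.$$

We use three spaces.

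- $T\subset L_0^n$ is the common kernel of the $\ell_Q$. Equivalently, it consists of the values $\theta(XU)$ of derivations $\theta:L_1\to L_0$ that vanish on $B$ and commute with $X$.
- $W$ is the $L_0$-space of vectors $b\in L_0^n$ for which every scalar operator $\ell_Q\circ b$ is zero. By (A3), $b\in W$ as soon as $\phi b\in T$ for infinitely many $C$-independent scalars $\phi$.
- $\Pi$ is the $C$-space of $p\in C[z]^n$ for which some derivation $\delta_p$ of $L_0$ vanishes on $B$, commutes with $X$, and has $\delta_pU=p$.

Note that $E\subset\Pi$, $X\Pi\subset T$ and $\delta_pL_1\subset L_1$. We write $e_1,\dots,e_n$ for the coordinate vectors.

**Lemma 4**

*(a) $T\cap C[z]^n=X\Pi$.*

*(b) For $p\in\Pi$ we have $F'(U)p-XYp\in T$. For $j\ge2$, the multilinear map $F^{(j)}(U)$ sends $\Pi^j$ into $T$.*

*(c) $W$ is contained in the $L_0$-span of $E$.*

*(d) If $e\in W\cap\mathbb C^n$, then $\partial_e^jF(U)\in W$ for all $j\ge1$.*

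*(e) If $e_i\in W$ for all $i$ in a set $S$, then the $X^ju_i$ with $i\in S$, $j\ge0$ are algebraically independent over $B(X^ju_l:l\notin S,\ j\ge0)$.*

*Proof* (a) Suppose that $\theta(XU)$ is a polynomial. Let $t$ run over the independent linear forms that generate $L_0$ over $L_1$. Extend $\theta$ by letting $\theta t$ be a polynomial primitive of $\theta(Xt)$. The extension commutes with $X$, so $\theta U\in\Pi$.

(b) The commutator $[\delta_p,Y]:L_1\to L_0$ vanishes on $B$, commutes with $X$, and sends $XU$ to $F'(U)p-XYp$. Further commutators with derivations $\delta_{p'}$ give the higher derivatives of $F$.

(c) Let $R=\alpha\cdot U\in L_1$ and $b\in W$. For $\phi\in C[z]$, take $\theta$ with $\theta(XU)=\phi b$. By the chain rule, $\theta R=P\phi$ for a fixed differential operator $P$. Hence $(\alpha\cdot b)\phi=\theta XR=XP\phi$ for all $\phi$. Comparing orders gives $P=0$ and $\alpha\cdot b=0$.

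(d) By (a), each $\phi e$ with $\phi\in C[z]$ lies in $\Pi+C^n$. So $\phi e\in\Pi$ for all $\phi$ in a subspace of finite codimension. Now apply (b), noting that $(XY\phi)e\in T$.

(e) The hypothesis says that the ideal of relations $Q$ is stable under $\partial/\partial(X^ju_i)$ for $i\in S$, $j\ge1$. These partial derivatives therefore act on $L_1$. This proves the assertion with $j\ge1$ in both places, and Lemma 1 allows $j=0$ to be included. ∎

### 3.4 Saturated networks

The next statement contains Theorem 1 for class (I).

**Proposition 1** *Let $F$ be of class (I), and assume (H). Suppose that no two species of infinite type are affinely related over $\mathbb C$. Then the $X^ju_i$, for $j\geq 0$ and $u_i$ of infinite type, are algebraically independent over $B$.*

*Proof* Rescale over $\mathbb C$ so that every $a_i=1$, and use induction on $n$. We may assume that some species has infinite type.

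*Step 1: $E\ne0$.* Otherwise take $\psi$ from Lemma 2. Some $\psi_i^{r-1}$ lies outside the $C_1$-span of the monomials in $\psi$ of degree at most $r-2$, since $C_1[\psi]$ would otherwise be finite-dimensional. Choose $\Lambda$ to vanish on that span, with $\Lambda(\psi_i^{r-1})=1$. Then (5) gives $X\eta\,du_i=r\,du_i$. By Lemma 3(a) and (H), $u_i$ has finite type. This contradicts $\psi_i\ne0$.

*Step 2: the annihilator of $\Pi$.* Let $S$ be the set of indices $i$ such that $p_i\ne0$ for some $p\in\Pi$. It is nonempty and contains no species of finite type. With products taken entrywise, Lemma 4(a,b) gives

$$p^{r-1}p'\in X\Pi\qquad(p,p'\in\Pi).\tag{6}$$

In particular, for each $i\in S$ the entries $p_i$ have unbounded degree.

Let $\mathcal A$ be the left $L_0(X)$-span of the rows in $L_0[X]^S$ that annihilate $\Pi$. If $a$ is such a row, choose $P\ne0$ killing the zeroth-order coefficients of $a$. Then $Pa=a'X$ for a row $a'$ that annihilates $X\Pi$. By (6), $a'p^{r-1}$ annihilates $\Pi$. Consequently

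$$\mathcal A\,X^{-1}p^{r-1}\subset\mathcal A\qquad(p\in\Pi).$$

Take a nonzero $a\in\mathcal A$ of minimal support. The support has at least two elements, because a nonzero scalar operator has finite-dimensional kernel. By minimality, $aX^{-1}p^{r-1}=Ra$ for some $R\in L_0(X)$. Thus

$$R=a_iX^{-1}p_i^{r-1}a_i^{-1}$$

for every $i$ in the support. The coefficient of $X^{-1}$ on the right is $p_i^{r-1}$. So $p_i^{r-1}=p_l^{r-1}$ for all $i,l$ in the support and all $p\in\Pi$.

The space $\Pi$ is not a finite union of proper subspaces. Hence $p_i=\rho p_l$ throughout $\Pi$, for a fixed $\rho$ with $\rho^{r-1}=1$. Call two indices in $S$ *equivalent* when they are related in this way. By minimality, $a$ is a multiple of a row $e_i-\rho e_l$. Rows of minimal support span $\mathcal A$, so $\mathcal A$ is spanned by these constant rows.

*Step 3: the equivalence classes are singletons.* Given a class, let $e\in\mathbb C^n$ be supported on it, with entries the roots of unity that describe the ratios of the $p_i$. Then $\mathcal Ae=0$. The restriction of each $\ell_QX$ to $S$ lies in $\mathcal A$, so $e\in W$.

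By Lemma 4(c,d), $\partial_e^{r-1}F(U)$ lies in the $L_0$-span of $E\subset\Pi$. For $i$ in the class, its $i$th entry is $r!\,u_i$ plus a complex constant. Two distinct indices in the class would therefore give an affine relation between two species. Thus $e_i\in W$ for all $i\in S$.

*Step 4: induction.* By Lemma 4(e), the species in $S$ and their $X$-derivatives are independent over the field generated by $B$, the other species and their $X$-derivatives. By Lemma 4(c,d), $\partial_iF_l(U)=0$ for $i\in S$ and $l\notin S$. So $F_l(U)$ is unchanged when the species in $S$ are replaced by zero. The remaining species therefore solve a smaller system of class (I), with the same $B$, and the induction hypothesis applies to them. ∎

### 3.5 Proof of Theorem 4 and Corollary 1

*Part (c).* We prove this in any field $\mathbb M$ in which $V$ satisfies (H). Start from the joint list $(U,V)$. Successively delete each $v_l$ of infinite type that is an affine function of another remaining species, and substitute for it in the equations. What remains solves a system of class (I). By Proposition 1, $u_1,\dots,u_n$ are algebraically independent over the remaining $v_l$.

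Let $I$ be the set of $i$ for which $u_i$ is an affine function of one of the original $v_l$. If $u_i=sv_l+c$, then $F_i(U)=sG_l(V)$. The right side is a polynomial in the remaining species of $V$ and the $u_j$ with $j\in I$. So $F_i$ involves no $u_j$ with $j\notin I$. Since $1\in I$ and every other species influences $u_1$, the set $I$ contains every index.

*The hidden species are algebraic over the data.* Let $R$ be the algebraic closure of the field generated by $u_1$ and its derivatives. We claim that $U\in R^n$. In classes (II) and (III) this follows from $F_1(U)=XYu_1$.

In class (I), let $R'$ be generated over $R$ by $U$ and its derivatives. Since $R$ is algebraically closed, $R'\otimes_RR'$ is a domain. It carries $X$ and $Y$. Adjoin a new element $z$ to its fraction field and take the algebraic closure. The solutions $U\otimes1$ and $1\otimes U$ are free and have the same first species. By (c), $u_i\otimes1\in1\otimes R'$, which forces $u_i\in R$.

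*Part (a).* By the claim, $U$ is algebraic over $\mathbb C(X^jV,Y^jV:j\le M)$ for some $M$. So $\{X^jU\}_{j\le N}$ is algebraic over $\{X^jV\}_{j\le N+M}$ together with a fixed finite set. Hence $\{X^jV\}_{j\le N}$ has transcendence degree at least $nN-O(1)$, and $n'\geq n$. The same count holds for $Y$. If $n'=n$, then $V$ is free by (4).

*Part (b).* We first show that $U$ is algebraic over $\mathbb C(V)$. In classes (II) and (III) this follows from $F_1(U)=G_1(V)$.

In class (I), regard $U$ as an algebraic function of the independent variables $X^jv_l$, $Y^jv_l$. Write $\partial_{j,l}=\partial/\partial(Y^jv_l)$. Checking on generators gives $[\partial_{j,l},Y]=\partial_{j-1,l}$ for $j\ge1$.

Suppose that the highest $Y$-derivative on which $U$ depends has order $M\ge1$. The derivation $X$ preserves the functions of $Y$-order at most $M$, and on them it commutes with $\partial_{M,l}$. Therefore

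$$0=\partial_{M+1,l}F(U)=\partial_{M+1,l}YXU=\partial_{M,l}XU.$$

Choose $\delta=\partial_{M,l}$ with $c=\delta U\neq0$. The last identity shows that $c$ and $c'=\delta c$ lie in $C^n$. It also gives $\delta F(U)=\partial_{M-1,l}XU$, and then

$$0=\delta^2F(U)=F''(U)(c,c)+F'(U)c'.$$

By Proposition 1, the $u_i$ are independent over $C$, so this is a polynomial identity in $U$. Its terms of degree $r-1$ give $c'=0$. Its terms of degree $r-2$ then give $c=0$, a contradiction. By symmetry, $U$ depends on no $X^jV$ with $j\ge1$ either.

In all three classes we now have $U=\Phi(V)$ with $\Phi$ algebraic. Applying $XY$ gives

$$F(\Phi(V))=\Phi'(V)G(V)+\Phi''(V)(XV,YV).$$

Since $V$ is free, $\Phi''=0$ and the remaining identity holds as a polynomial identity. The affine map $\Phi$ is real because $U$ and $V$ are real. It is invertible because $U$ is free. ∎

*Proof of Corollary 1* Elliptic estimates make $\mathcal M_0$ compact in $P\times C^{2,\alpha}$. Near each of its points, Lyapunov–Schmidt reduction identifies the equilibria with $\mu\in P$ with a finite-dimensional semianalytic set. On this set, $h_1=\|v_1-u_1\|^2_{L^2(\omega)}$ is analytic, and $h_2=\operatorname{dist}(\mu,P_F)$ is continuous and subanalytic. By Theorem 4, $h_2$ vanishes wherever $h_1$ does.

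For two such functions on a compact subanalytic set, the Łojasiewicz inequality gives $h_2\le c\,h_1^{\vartheta/2}$ for some $c,\vartheta>0$ (Bierstone and Milman 1988, Theorem 6.4). Finitely many such sets cover $\mathcal M_0$. Finally, a minimizer satisfies $\|v_1-u_1\|\le2\|u_T-u_1\|$. ∎

## 4 Patterns of infinite type

### 4.1 Domains with a transcendental arc

*Proof of Theorem 2* A $C^2$ solution of (1) with Neumann conditions on an analytic arc extends analytically across that arc. This follows from Schauder estimates and boundary analyticity for analytic elliptic problems (Morrey 1966, Sect. 6.7).

Suppose that a nonconstant species $u$ has finite type. The restrictions of $u$ and its derivatives to the arc generate a field $k$ of meromorphic functions of $x$. Restriction preserves algebraic relations, so $k$ has finite transcendence degree.

If $\nabla u\not\equiv0$ on the arc, the boundary condition $u_y=\varphi'u_x$ gives $\varphi'\in k$. Otherwise, by analyticity, some derivative $g$ of $u$ vanishes on the arc while $\nabla g$ does not vanish identically there. Then $g_x+\varphi'g_y=0$ again gives $\varphi'\in k$.

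It follows that $k$ is stable under the tangential derivative $\partial_x+\varphi'\partial_y$. So $k$ contains $\varphi',\varphi'',\dots$, and these are algebraically dependent. This contradicts the choice of arc. ∎

### 4.2 Periodic patterns

Suppose that $F_\mu$ and $e_\mu$ are rational in $\mu=(\lambda,\mu')$, and that the eigenvalues other than $\lambda$ depend only on $\mu'$. Define a formal series $Z=\sum_{m,l\ge0}a_{ml}\zeta_1^m\zeta_2^l$ by $a_{00}=0$, $a_{10}=a_{01}=e_\mu$ and

$$(q(m,l)-J_\mu)\,a_{ml}=[F_\mu(Z)-J_\mu Z]_{ml},\qquad m+l\ge2.\tag{7}$$

The right side involves only exponents that are componentwise smaller, at which $q$ is smaller. We regard $a_{ml}$ as a rational function of $\lambda$ over $\mathbb C(\mu')$.

**Lemma 5** *Suppose that the $i$th entry of $a_{ml}$ has a pole at $\lambda=q(m,l)$ whenever $m+l\ge2$. Then $u_i$ has infinite type almost everywhere on each primary branch.*

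*Proof* Let $\partial$ be the constant-coefficient derivation that multiplies the Fourier mode $(m,l)$ by $m$. Suppose that $u_i$ has finite type outside no null set's complement, that is, on a set which is not null. There are only countably many finite lists of monomials in $u_i,\partial u_i,\dots$, so one such list is linearly dependent on a set of positive measure.

The Gram determinant of this list is analytic, and so vanishes identically. Cramer's rule gives a relation along (3) with coefficients analytic in $(\epsilon,\mu)$. After division by a power of $\epsilon$, these coefficients do not all vanish identically at $\epsilon=0$.

By induction on $j$, each frequency in the $\epsilon^j$ term of (3) is a sum of at most $j$ unit lattice vectors. Such a frequency has $m+l\le j$, and equality forces $m,l\ge0$. On series of this kind, keep only the terms with $m+l=j$, and write $\zeta_s=\epsilon e^{i\mathbf k_s\cdot\mathbf x}$. This operation is a ring homomorphism that commutes with derivatives. It sends $\epsilon$ to $0$, $\sigma$ to $1$, and $U$ to $Z$.

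The same monomials in $Z_i$ are therefore dependent for an open set of $\mu$, and hence over $\mathbb C(\mu)$. Choose a nonzero relation $Q(Z_i,\partial Z_i,\dots)=0$ over $\mathbb C[\mu]$ of least degree. The series $Q_j=\partial Q/\partial(\partial^jZ_i)$ are then not all zero.

Order exponents by $m+l$ and then by $m$. Let $\nu$ be the first exponent occurring in any $Q_j$, and put

$$\chi(m,\lambda)=\sum_j[Q_j]_\nu\,m^j\not\equiv0.$$

For $\tau=(m,l)\succ\nu$, let $Z_i^{\prec\tau}$ be the truncation of $Z_i$ to exponents before $\tau$. Expand $Q(Z_i^{\prec\tau})$ about $Z_i$. The quadratic remainder starts no earlier than $2\tau\succ\nu+\tau$, so

$$\chi(m,\lambda)\,(a_{ml})_i=-[Q(Z_i^{\prec\tau})]_{\nu+\tau}.\tag{8}$$

Now let $\tau$ be the first exponent at which $q$ takes a given value. Apart from finitely many values, the right side of (8) is regular at $\lambda=q(\tau)$. The pole on the left then forces $\chi(m,q(m,l))=0$.

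After clearing denominators, this is a nontrivial polynomial equation in $(m,l)$. It has $O(N)$ solutions with $m+l\le N$. But $q$ equals $m^2+l^2$ or $m^2+ml+l^2$, so by the divisor bound it takes at least $cN^{3/2}$ distinct values in that range. This is a contradiction. ∎

*Proof of Theorem 3 for class (I)* Write $J_\mu=\Sigma\operatorname{diag}(1,\lambda,J')\Sigma^{-1}$ and $e_\mu=\Sigma e_1$. The parameters $\mu'$ are $\Sigma$, the block $J'$, and the nonlinear coefficients.

By (7), the residue of $a_{ml}$ at $\lambda=q(m,l)$ is $\Sigma e_2$ times a rational function of $\mu'$. To see that this function is nonzero, specialize to $\Sigma=I$ with nonlinear part $u_1^2(e_1+e_2)$. Then $(q-1)(a_{ml})_1=[Z_1^2]_{ml}$, so all nonconstant coefficients of $Z_1$ are positive. The function takes the value $-[Z_1^2]_{ml}\ne0$. Lemma 5 therefore applies to every species.

Suppose next that $1,u_i,u_l$ are dependent on a set of positive measure, where $i\neq l$. The first part of the proof of Lemma 5 makes $Z_i$ and $Z_l$ proportional over $\mathbb C(\mu)$. The linear terms give the ratio $\Sigma_{i1}/\Sigma_{l1}$, whereas the residues give $\Sigma_{i2}/\Sigma_{l2}$. This is impossible, so Theorem 1 applies almost everywhere. ∎

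## 5 Example: the Swift–Hohenberg equation

Steady states of

$$u_t=-(\Delta+K^2)^2u+\alpha u+\beta u^2-\gamma u^3$$

solve (1) for $U=(u,-\Delta u)$, with $F=(v,\ 2K^2v+(\alpha-K^4)u+\beta u^2-\gamma u^3)$. For $\gamma\ne0$ this is of class (II).

### 5.1 Proof of Theorem 1 for class (II)

Write the cubic term as $b\,u^3/3$.

*The case $E=0$ is impossible.* We first find an admissible $\eta$ with

$$X\eta\,dU=b\,h\,du,\qquad0\neq h\in C[z].\tag{9}$$

If $\psi_1\ne0$, take $\Lambda(1)=\Lambda(\psi_1)=0$ and $\Lambda(\psi_1^2)=1$ in (5). This gives (9) with $h=1$.

If $\psi_1=0$, take $\Lambda(1)=0$ and $\Lambda(\psi_2)=1$. The resulting derivation $\eta_0$ satisfies $X\eta_0U=Je_2$, so $\eta_0\,dU=0$. Put $w_j=\eta_0^ju$. Then $w_1\in J_{12}z+C$, while $w_2,w_3\in C$. For $j\geq1$, the derivation $\xi_j=(\operatorname{ad}\eta_0)^jY$ satisfies $X\xi_j\,dU=b\,\eta_0^j(u^2)\,du$. Here

$$\eta_0^2(u^2)=2w_2u+2w_1^2,\qquad\eta_0^3(u^2)=2w_3u+6w_1w_2.$$

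If $w_2=0$, take $\eta=\xi_2$. Otherwise take $\eta=w_2\xi_3-w_3\xi_2$, for which $h=2w_1(3w_2^2-w_3w_1)\ne0$. This proves (9).

If $b_1\ne0$, Lemma 3(a) applies directly to (9). If $b_1=0$, then $\eta\,du=0$ and

$$X^2[\eta,Y]\,du=X\eta(J_{11}du+J_{12}dv)=J_{12}b_2h\,du,$$

so the lemma applies again. In both cases $du=0$, contrary to the hypothesis.

*The case $E\neq0$.* Let $\Pi_1$ be the space of first entries of elements of $\Pi$, and let $\Pi'=\{p\in\Pi:p_1=0\}$. By Lemma 4(a,b), $X\Pi$ contains two kinds of elements:

- the vectors $\phi_1\phi_2\phi_3\,b$, for $\phi_1,\phi_2,\phi_3\in\Pi_1$;
- for each $p\in\Pi'$, the vector $Jp-XYp$, whose first entry is $J_{12}p_2$.

Suppose that $\Pi_1$ is finite-dimensional. The second kind gives $\dim\Pi'\le\dim\Pi_1$, so $\Pi$ is finite-dimensional and $\Pi_1\ne0$. If $b_1\ne0$, the first kind produces elements of $\Pi_1$ of unbounded degree, a contradiction. If $b_1=0$, the two kinds together give

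$$\dim X\Pi\ge\dim\Pi_1+\dim\Pi'=\dim\Pi.$$

This is also a contradiction, because $X$ kills $E$.

Thus $\Pi_1$ is infinite-dimensional, and $b\in W$. By Lemma 4(d), $Jb\in W$ as well, so $W=L_0^2$. Lemma 4(e) and (4) complete the proof. ∎

### 5.2 Squares and hexagons

At onset $2K^2=1+\lambda$ and $K^4-\alpha=\lambda$. Take $\mu'=(\beta,\gamma)$ and $e_\mu=(1,1)$. With $q=q(m,l)$, the recursion (7) becomes

$$(q-1)(q-\lambda)(a_{ml})_1=[\beta Z_1^2-\gamma Z_1^3]_{ml},\qquad(a_{ml})_2=q\,(a_{ml})_1.$$

Fix $(m,l)$, and set $\lambda=q(m,l)$, $\beta=-1$, $\gamma=1$. At each earlier step of the recursion, both the factor on the left and the right side are negative. All earlier coefficients are therefore positive, and the right side at $(m,l)$ is nonzero. Both entries have the pole required by Lemma 5. Together with Theorem 1, this proves Theorem 3 for the Swift–Hohenberg family.

## 6 Example: the Gray–Scott model

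The system

$$u_t=D_u\Delta u-uv^2+f(1-u),\qquad v_t=D_v\Delta v+uv^2-(f+k)v$$

is of class (III) whenever $f/D_u\ne(f+k)/D_v$.

### 6.1 Proof of Theorem 1 for class (III)

Rescale over $\mathbb C$ so that $b=(1,1)$, and put $s=u-v$. Since $b$ and $Jb$ are independent,

$$XYs=c_0+c_1s+c_2v,\qquad c_j\in\mathbb C,\quad c_2\ne0.\tag{10}$$

*Case 1: $E$ contains a vector with both entries nonzero.* By Lemma 4(a,b), $p_1p_2^2\,b\in X\Pi$ for every $p\in\Pi$. Iterating from that vector gives $\phi b\in T$ for polynomials $\phi$ of unbounded degree. So $b\in W$, and then $Jb\in W$ by Lemma 4(d). As before, $U$ is free. It remains to exclude the other cases.

*Case 2: $E=Ce_2$.* Then $u\in L_1$. The derivation $\xi=[\delta_{e_2},[\delta_{e_2},Y]]$ vanishes on $B$ and sends $XU$ to $2ub$, so it preserves $L_1$. The identity $X\xi u=2u$ contradicts Lemma 3(a).

*Case 3: $E=Ce_1$.* Then $v\in L_1$. The derivation $\xi=[\delta_{e_1},Y]$ sends $XU$ to $Je_1+v^2b$, so it preserves $L_1$. The identity $X\xi v=v^2+J_{21}$ contradicts Lemma 3(b).

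*Case 4: $E=0$.* By hypothesis $du,dv\ne0$, and (10) gives $ds\ne0$. If $\psi_2=0$, take $\Lambda(1)=0$ and $\Lambda(\psi_1)=1$. Then $X\eta v=v^2+J_{21}$, again contradicting Lemma 3(b).

So $\psi_2$ is transcendental over $C_1$. The span of $1,\psi_1,\psi_2$ is then not stable under multiplication by $\psi_2$. Choose $\Lambda$ vanishing on this span, with

$$(\alpha,\beta)=\big(\Lambda(\psi_2^2),\,2\Lambda(\psi_1\psi_2)\big)\ne(0,0).$$

Equation (5) gives $X\eta\,dU=b(\alpha\,du+\beta\,dv)$. With $h=\alpha+\beta\in C$, this reads

$$\eta\,ds=0,\qquad X\eta\,dv=\alpha\,ds+h\,dv.\tag{11}$$

If $h=0$, then $\alpha\neq0$ and $X^2[\eta,Y]\,ds=c_2\alpha\,ds$, contradicting Lemma 3(a). Hence $h\ne0$.

We claim that $ds$ and $dv$ are independent over the commutative field $C(X)$. Suppose instead that $dv=\rho\,ds$ with $\rho\in C(X)$. By (10), $XY\,dv\in C(X)\,ds$. The equation for $v$ then gives

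$$v^2+(v^2+2uv)\rho\in C(X).$$

If $\rho\notin C$, comparing Laurent coefficients gives $v^2+2uv\in C$ and then $v^2\in C$. This contradicts $dv\neq0$. If $\rho\in C$, then $(1+\rho)v^2+2\rho uv\in C$. Taking differentials, with $du=(1+\rho)ds$, gives

$$4\rho(1+\rho)v+2\rho^2u=0.$$

Taking differentials again gives $6\rho^2(1+\rho)=0$. So $dv=0$ or $du=0$, and the claim follows.

By (11), $\eta^jdv=\rho_j\,dv+\rho_j'\,ds$ with $\rho_j,\rho_j'\in C[X^{-1}]$, where $\rho_j$ has degree exactly $j$ in $X^{-1}$. These elements span an infinite-dimensional $C$-subspace of $\Omega$ of bounded degree. That subspace contains three elements of the same degree whose leading coefficients are independent over $C$. They are then independent over $C[X]$. This is impossible in the two-dimensional $C(X)$-space spanned by $ds$ and $dv$. ∎

### 6.2 Squares and hexagons

Let $(u_0,v_0)$ be a homogeneous state with $u_0v_0\neq0$, and write $u=u_0(1+\hat u)$, $v=v_0(1+\hat v)$. Put

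$$\kappa_1=-f/D_u,\quad\kappa_2=-(f+k)/D_v,\quad\kappa_3=v_0^2/D_u,\quad\mathcal N=2\hat u\hat v+\hat v^2+\hat u\hat v^2.$$

The steady equations become

$$-\Delta\hat u=\kappa_1\hat u-\kappa_3(\hat u+2\hat v+\mathcal N),\qquad-\Delta\hat v=\kappa_2\hat v-\kappa_2(\hat u+2\hat v+\mathcal N).$$

The linear part has eigenvalues $1$ and $\lambda$ exactly when

$$\kappa_1=\tfrac12\Big(1+\lambda+\kappa_2-\frac\lambda{\kappa_2}\Big),\qquad\kappa_3=-\tfrac12\Big(1+\lambda+\kappa_2+\frac\lambda{\kappa_2}\Big).$$

Take $\mu'=\kappa_2$. Set $g(q)=\big(\kappa_3(q-\kappa_2),\ \kappa_2(q-\kappa_1)\big)$ and $e_\mu=g(1)$. Then (7) becomes

$$a_{ml}=\frac{g(q)}{(q-1)(\lambda-q)}\,[\mathcal N(Z)]_{ml}.$$

Fix $\lambda=q(m,l)$. For $\kappa_2$ negative and close to zero, both entries of $g$ are positive on $[1,\lambda]$. All earlier coefficients in the recursion are then positive, and so is the numerator at $(m,l)$. These parameter values need not be physical, since they serve only to show that a rational function is nonzero.

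Lemma 5 thus applies to both species. Also $\kappa_1\neq\kappa_2$ almost everywhere, so Theorem 1 applies. This completes the proof of Theorem 3.

## 7 Conclusion

For the three classes studied, a steady pattern whose species have infinite type, and are not affine copies of one another, obeys only the polynomial laws that follow from its own system. One species of such a pattern, if influenced by the rest, fixes the least number of species and the steady equations up to an affine change of the hidden variables. Infinite type is guaranteed by a single transcendental boundary arc. For almost all squares and hexagons in the three families of Theorem 3, it is guaranteed by resonances.

Several questions remain. On a torus we do not prove that labyrinths, or other patterns off the primary branches, have infinite type. Kinetics outside the three classes and patterns in three dimensions are not covered. The constants in Corollary 1 are not effective, so the theory does not yet say how much noise can be tolerated in practice.

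## Appendix

The following facts hold in characteristic zero. See Kolchin (1973) and van der Put and Singer (2003), Kolchin (1968) for (A2), and Johnson (1969) for (A4). Here $k$ and $L$ are $X$-stable subfields of $\mathbb M$, with $C\subset L$.

**(A1)** The fields $k$ and $C$ are linearly disjoint over $k\cap C$. The ring $k\otimes_{k\cap C}C$ has no nonzero proper $X$-stable ideal. A constant that is algebraic over $k$ is algebraic over $k\cap C$.

**(A2)** Suppose that $Xg_1,\dots,Xg_s\in L$ and that the $g_i$ are algebraically dependent over $L$. Then a nontrivial $C$-linear combination of them lies in $L$.

**(A3)** The ring $L[X]$ of differential operators is left and right Euclidean. A nonzero operator has a finite-dimensional kernel over $C$, and every finite subset of $L$ is killed by some nonzero operator. The skew field of fractions $L(X)$ embeds in the ring of formal pseudodifferential operators $L((X^{-1}))$. Derivations of $L$ commuting with $X$ extend to these rings coefficientwise. A finitely generated $L[X]$-module is the direct sum of a free module and its torsion submodule, and the latter is finite-dimensional over $L$.

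**(A4)** Elements of $L$ are algebraically independent over $C$ exactly when their Kähler differentials are linearly independent over $L$. A derivation $\xi$ preserving $C$ acts on differentials by $\xi(a\,dg)=(\xi a)\,dg+a\,d(\xi g)$, and this action respects commutators. If $\xi$ commutes with $X$, it preserves torsion: when $H$ is a finite-dimensional $X$-stable subspace, so is $H+\xi H$.
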